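# Mismatch Sustains Asynchrony: Worst-Case Sampling Theorems for Time Encoding of Videos and Low-Rank Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many slow event-based sensors should be able to replace a few fast ones, because they fire at different times. For mixed signals and video, Adam, Scholefield and Vetterli established this for almost every input in a finite-dimensional model. We ask whether it holds for *every* bandlimited input, stably, when ideal integrate-and-fire machines run over the whole time axis.

Let $J$ signals with Nyquist rate $W$ be mixed by a known matrix in which every $J$ rows are independent, and encoded by $I$ machines with rationally independent resting rates. We prove that every finite-energy input is stably determined, from any unknown initial state, if the $I-J+1$ slowest machines together fire faster than $JW$. In general, the loss of $J-1$ machines cannot be reduced.

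We then treat videos on the infinite plane, with known initial states and amplitude at most a fixed fraction $q<1$ of the bias. With a small random mismatch between thresholds, repeated periodically, arbitrarily slow pixels stably encode all such videos at a constant multiple of the Nyquist density. Identical pixels give no stable gain in temporal bandwidth, however dense they are and however they are initialized. Mismatch has a cost: for pixels of comparable rates, the worst-case sensitivity to timing errors grows at least exponentially with the gain.

## I. Introduction

Two runners who keep the same pace stay apart only as long as nothing disturbs their head start. Two runners with different paces may meet, but they always separate again.

Event-based sensors are in a similar position. Adam, Scholefield and Vetterli [1] observed that time encoding machines (TEMs) watching correlated signals fire at different times, so that the spikes of one fill the gaps left by the others. They showed that one spike per degree of freedom essentially suffices, and concluded that a camera can gain temporal resolution by adding pixels.

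Their theorem concerns a random input with finitely many parameters, and it gives uniqueness without a stability bound. The single-machine theorem of Lazar and Tóth [2] is of a stronger kind. It covers every input of a given bandwidth and amplitude, on the whole time axis. We look for guarantees of this kind for mixed signals and video. The obstacle is that each machine integrates a different signal, so the input can change the offsets between machines and even erase them.

We proceed in three steps.

First, we consider finitely many machines whose resting rates are rationally independent. For finite-energy inputs, the spike count of [1] becomes a deterministic and stable criterion once the $J-1$ fastest machines are left out (Theorem 1). This correction is sharp (Theorem 3). For spatially periodic video, it follows that $M$-fold spatial oversampling multiplies the temporal bandwidth by at least $M-1$.

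Second, we remove periodicity and finite energy, and allow any amplitude up to a fixed fraction of the bias. With known initial states, a periodic pattern of randomly mismatched thresholds stably encodes all such videos at a constant multiple of the Nyquist density (Theorem 4). The constant does not depend on how slowly the pixels fire.

Third, we show that staggered initial states cannot replace mismatch in this setting, and that mismatch cannot avoid an exponential loss in conditioning (Theorem 5).

## II. Background

**Definition 1.** A TEM with positive parameters $\kappa,\delta,\beta$ has *resting rate* $r=\beta/(2\kappa\delta)$. On input $y$, its *phase* is
$$\theta(t)=\theta(0)+r\int_0^t\bigl(1+y(u)/\beta\bigr)\,du, \tag{1}$$
and its *spike times* are $t_\ell=\min\{t:\theta(t)=\ell\}$, $\ell\in\mathbb Z$.

This is the integrate-and-fire machine of [1], with bias $\beta$, integrator constant $\kappa$ and threshold $\delta$. The initial state is $\theta(0)$. Whatever this state is, the spikes reveal
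$$\int_{t_\ell}^{t_{\ell+1}}y(u)\,du=2\kappa\delta-\beta(t_{\ell+1}-t_\ell). \tag{2}$$

Write $\mathrm e(u)=\exp(2\pi\mathbf j u)$ and $\hat f(\omega)=\int f(t)\mathrm e(-\omega t)\,dt$. Let $B_W$ be the space of bounded real functions with spectrum in $[-W/2,W/2]$. We use Bernstein's inequality $\|f'\|_\infty\le\pi W\|f\|_\infty$. We also use that a bounded sequence in $B_W$ has a subsequence converging locally uniformly to an element of $B_W$.

A single machine determines a finite-energy $y\in B_W$ with $|y|\le q\beta$ when $(1-q)r>W$ [2]. Several identical machines with a *common* input multiply this bandwidth by their number, provided their offsets are distinct [3]. For mixtures, the results of [1], [4], [5] are finite-dimensional and hold almost surely. They require every $J$ rows of the mixing matrix to be independent. This fails for oversampled uniform pixel grids, which are treated by simulation in [6]. Other work places filter banks before the machines [7] or considers shift-invariant signal spaces [8].

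For clocked sampling of mixtures, necessary density conditions are given in [9]. The sufficient conditions in [10], [11] concern periodic patterns and assume that an aliasing matrix has full rank. With equal uniform rates, the minimal total rate can be reached only if $J$ divides $I$ [12]. This obstruction is the idea behind Theorem 3. Sampling of a single function on incommensurate lattices is studied in [13]. That diversity among neurons can increase the information they carry has been observed experimentally [14].

Our proofs adapt several known devices. Counting zeros with Wronskians goes back to Cartan [15], and multivariate Wronskians appear in Roth's lemma [16]. One-variable Wronskians were recently applied to Gabor frames [17], [18]. We also use a boundary count in the manner of [19], Beurling's weak limits [20], a localization argument from [21], Yomdin's approach to discrete Remez inequalities [22], and the covering method of [23].

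## III. Problem Setup

In Sections IV and VI we assume the following.

- **(A1)** The sources form a vector $\mathbf x\in B_W^J$. Machine $i=1,\dots,I$ receives $y_i=\mathbf a_i\cdot\mathbf x$, where $\mathbf a_i$ is row $i$ of $\mathbf A\in\mathbb R^{I\times J}$ and $J<I$.
- **(A2)** The machine parameters are known. The initial phases $\theta_i(0)$ are arbitrary and unknown. All spike times $t^{(i)}_\ell$, $\ell\in\mathbb Z$, are observed.
- **(A3)** The resting rates $r_1<\dots<r_I$ are linearly independent over $\mathbb Q$.

Assumption (A3) holds for almost every choice of thresholds. By (2), the decoder knows $\mathcal S\mathbf x$, where
$$(\mathcal S\mathbf f)_{i,\ell}=\int_{t^{(i)}_\ell}^{t^{(i)}_{\ell+1}}\mathbf a_i\cdot\mathbf f(u)\,du .$$
The operator $\mathcal S$ is linear, but it depends on $\mathbf x$ through the spike times.

For a set $E$ of machines, let $R_s(E)$ be the sum of their rates after the $s-1$ largest have been removed. It is zero if none remains. For a subspace $V\subset\mathbb R^J$, let $E(V)$ be the set of $i$ for which $\mathbf a_i$ does not vanish on $V$.

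## IV. Known Low-Rank Factorization: Recovering Every Input

### A. Conditions for Stable Reconstruction

**Theorem 1.** *Assume (A1)–(A3), with $\mathbf A$ known. Suppose that*
$$R_{\dim V}\bigl(E(V)\bigr)>W\dim V\quad\text{for every nonzero subspace }V\subset\mathbb R^J. \tag{3}$$
*If every $J$ rows of $\mathbf A$ are independent, this is equivalent to*
$$r_1+r_2+\dots+r_{I-J+1}>JW. \tag{4}$$

*(a) Every finite-energy input, of any amplitude, is the only element of $B_W^J$ that satisfies its constraints (2).*

*(b) For each $\mathcal E>0$ there are $L$ and $C$ with the following property. If*
$$\sup_\tau\int_\tau^{\tau+L}|\mathbf x(t)|^2\,dt\le\mathcal E, \tag{5}$$
*then, for all initial phases, $p\in\{2,\infty\}$ and $\mathbf f\in B_W^J\cap L^p$,*
$$\|\mathbf f\|_p\le C\,\|\mathcal S\mathbf f\|_{\ell^p}. \tag{6}$$
*The same $L$ and $C$ remain valid if the thresholds are changed so that each rate moves by at most $1/L$, even if (A3) then fails.*

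Theorem 1 rests on the following inequality, in which no mixing matrix appears.

**Theorem 2.** *Let $I\ge2$ machines satisfying (A3) be driven by arbitrary finite-energy inputs. Let $\mathbf g\in B_W^I$ be nonzero, and suppose that each $g_i$ integrates to zero between consecutive spikes of machine $i$. If $E=\{i:g_i\ne0\}$ and the values of $\mathbf g$ span a space of dimension $s$, then*
$$R_s(E)\le sW .$$

A signal that is invisible to many of the machines it reaches must therefore have high rank. The next result shows that the correction in (4) is needed.

**Theorem 3.** *Let $J\ge2$, $n\ge1$, $I=(n+1)J-1$ and $W>n\rho>0$. Fix any $\mathbf A$. For all rates that satisfy (A3) and are close enough to $\rho$, and for all initial phases, some nonzero finite-energy $\mathbf x\in B_W^J$ produces exactly the same spikes as $\mathbf x=0$.*

For these values of $I$, the left side of (4) tends to $nJ\rho$ as the rates approach $\rho$. When every $J$ rows are independent, Theorems 1 and 3 thus meet at $W=n\rho$. Taking $n\rho<W<(n+1/J)\rho$ shows that leaving out only $J-2$ machines does not guarantee uniqueness.

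The three theorems are proved in Appendix A.

### B. Reconstruction Algorithm

Under the hypotheses of Theorem 1, let $\mathbf x$ have energy at most $\mathcal E$. The interspike intervals are bounded by a constant $H$ (see (9) below). Hence $\|\mathcal S\|^2\le H\|\mathbf A\|^2=:1/\mu$ on the Hilbert space $B_W^J\cap L^2$. By (6), the iteration
$$\mathbf x_{k+1}=\mathbf x_k+\mu\,\mathcal S^*(\mathcal S\mathbf x-\mathcal S\mathbf x_k),\qquad \mathbf x_0=0,$$
satisfies $\|\mathbf x_k-\mathbf x\|_2\le(1-\mu/C^2)^k\|\mathbf x\|_2$. The rate is the same for all such inputs and all initial states.

### C. Interpretation

1. Counting degrees of freedom suggests the condition $\sum_ir_i>JW$. Theorem 1 shows that this count is right up to $J-1$ machines. The correction is negligible when the rates are comparable and $I\gg J$.
2. Condition (5) includes persistent inputs of amplitude up to $\sqrt{\mathcal E/L}$. Scaling all biases and thresholds by a common factor accommodates any prescribed amplitude and leaves the resting rates unchanged.
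3. Inequality (6) controls timing errors. If a second input $\tilde{\mathbf x}$ makes machine $i$ fire at times $\tilde t_\ell$, then (2) gives
$$|(\mathcal S(\mathbf x-\tilde{\mathbf x}))_{i,\ell}|\le\|\beta_i+\tilde y_i\|_\infty\bigl(|t_\ell-\tilde t_\ell|+|t_{\ell+1}-\tilde t_{\ell+1}|\bigr).$$
4. The constants $L$ and $C$ come from a compactness argument and are not explicit.

## V. Representing Videos with Spikes

### A. Spatially Periodic Videos

Consider a video that is a trigonometric polynomial in space, with $J=(2K_1+1)(2K_2+1)$ modes, and belongs to $B_W$ in time. Observe it on a uniform $N_1\times N_2$ grid with $N_k\ge2K_k+1$. Let $I=N_1N_2$ and $M=I/J$.

**Corollary 1.** *If the rates satisfy (A3) and $(M-1)r_1\ge W$, then both conclusions of Theorem 1 hold.*

*Proof.* Let $V$ have dimension $s$. The orthogonal projector onto the range of $\mathbf A$ has rank $J$ and commutes with shifts of the grid, so all its diagonal entries equal $1/M$. The projector onto $\mathbf AV$ has trace $s$. Its diagonal entries are at most $1/M$ and vanish outside $E(V)$. Thus $|E(V)|\ge sM$, and $R_s(E(V))\ge(sM-s+1)r_1>sW$. ∎

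### B. Videos on the Whole Plane

We now drop periodicity and all energy constraints. Choose units so that the Nyquist density is one sample per unit volume of space-time. For $0<q<1$, let $\mathcal V_q$ be the set of real videos $y(d,t)$ on $\mathbb R^2\times\mathbb R$ with spectrum in $[-\frac12,\frac12]^3$ and $|y|\le q\beta$.

Place a TEM with bias $\beta$ and resting rate $r_d$ at each $d\in h\mathbb Z^2$. The pixel density is $M=h^{-2}$. In this subsection the initial phases are arbitrary but *known*, so two videos are compared from the same initial state.

**Definition 2.** The *stability constant* of the array is the least $\Gamma\in[0,\infty]$ such that
$$\|y-\tilde y\|_\infty\le\Gamma\beta\,\sup_{d,\ell}\bigl|t^{(d)}_\ell-\tilde t^{(d)}_\ell\bigr|\qquad\text{for all }y,\tilde y\in\mathcal V_q ,$$
with $\Gamma=\infty$ if no finite constant works.

If $\Gamma$ is finite, the spikes determine every video in $\mathcal V_q$.

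**Theorem 4.** *For all $q,\gamma\in(0,1)$ there is $C=C(q,\gamma)$ such that the following holds whenever $0<r\le1$ and*
$$Mr\ge C. \tag{7}$$
*On a square block of a suitable number $m$ of pixels, draw the rates independently and uniformly from $[r,(1+\gamma)r]$. Repeat this block periodically. With probability at least $1-e^{-m}$, the array has a finite stability constant, bounded uniformly over all initial phases.*

**Theorem 5.** *Fix any $q\in(0,1)$, any pixel density and any initial phases.*

*(a) If all pixels have the same rate $r$ and $(1-q)r<1$, then $\Gamma=\infty$.*

*(b) If all rates lie in $[r,2r]$ with $r\le1/8$, then $\Gamma\ge2(1-q)\,r\,\pi^{\lfloor1/(8r)\rfloor}$.*

Both theorems are proved in Appendix B.

### C. Coupling of Spatial and Temporal Resolution

Up to constant factors, $Mr$ is the number of spikes per degree of freedom. By (7), each pixel may fire $G$ times below the temporal Nyquist rate if the array is oversampled by a factor proportional to $G$. The mismatch $\gamma$ can be any fixed positive number, and all pixels may be reset at the same instant. The constant $C$ that we obtain is large.

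With identical pixels, stability requires $(1-q)r\ge1$. This is the threshold at which one pixel resolves its own input [2]. The reason is that a faint, slowly varying pattern can bring any finite set of pixels into step. This does not contradict [1], which concerns almost sure uniqueness. Nor does it contradict [3], where a common input preserves the offsets.

A scene can also align mismatched pixels, but only for part of the time. One silent interval is enough to cause the exponential cost in Theorem 5(b). The proof of Theorem 4 shows that the remaining time always supplies enough information.

## VI. Unknown Low-Rank Factorization

Theorem 2 also applies when nothing is known about $\mathbf A$ except its size.

**Corollary 2.** *Assume (A1)–(A3). If two finite-energy inputs $\mathbf A\mathbf x$ and $\tilde{\mathbf A}\tilde{\mathbf x}$, with arbitrary $I\times J$ matrices, produce the same spikes, then they differ on fewer than $2J(1+W/r_1)$ channels.*

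*Proof.* By (2), their difference satisfies the hypotheses of Theorem 2 with $s\le2J$, unless it is zero. Hence $(|E|-s+1)r_1\le sW$. ∎

The bound does not depend on $I$ and needs no incoherence assumption. Exceptional channels cannot be ruled out, since a rank-one input may reach only one slow machine.

## VII. Conclusion

Slow machines can pool their spikes with a worst-case guarantee, provided their rates differ. For finite-energy mixtures and rationally independent rates, the count of degrees of freedom is correct up to $J-1$ machines, and this correction is sharp. For bounded videos on the plane, mismatched thresholds allow pixel density to be traded for firing rate at a constant overhead, while identical thresholds do not.

We leave open the smallest constant in (7), and whether some array attains a stability constant that is only exponential in $1/r$ under that condition.

## Appendix A. Mixed Signals: Proofs of Theorems 1–3

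Write $\mathbf r=(r_1,\dots,r_I)$. By (A3), the map $n\mapsto n\cdot\mathbf r$ is injective on $\mathbb Z^I$.

Call a nonzero Laurent polynomial $P(z)=\sum_nu(n)z^n$, with coefficients $u(n)\in\mathbb C^I$, *$W$-admissible* if:

- all its exponents satisfy $0\le n\cdot\mathbf r\le W$, and
- for each $i$, the component $P_i$ vanishes on $\{z_i=1\}$.

We first prove the rank inequality for such polynomials. We then show how an invisible signal produces one.

**Lemma 1.** *Let $P$ be $W$-admissible, let its coefficients span a space $V$ of dimension $s$, and let $E=\{i:P_i\ne0\}$. Then $R_s(E)\le sW$.*

*Proof.* Let $\mathbb K=\mathbb C(z_1,\dots,z_I)$ and $D_i=z_i\,\partial/\partial z_i$. Fix a basis of $V$ and regard $P$ as an element of $\mathbb K^s$. For a set $S$ of indices, let $\mathcal M_S$ be the $\mathbb K$-span of all derivatives $D^\nu P$ that involve only variables in $S$, including $P$ itself. By the Leibniz rule, $\mathcal M_S$ is stable under $D_i$ for $i\in S$.

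Suppose that $D_jP\in\mathcal M_S$ for every $j$. The derivations commute, so $\mathcal M_S$ is then stable under every $D_j$. Take its reduced row echelon basis. The derivative of a basis vector lies in $\mathcal M_S$ and vanishes in all pivot positions, so it is zero. The basis is therefore constant. Its complex span contains every coefficient of $P$, and so $\mathcal M_S=\mathbb K^s$.

Consequently, as long as $\mathcal M_S\ne\mathbb K^s$, adding one suitable index to $S$ increases the dimension. Since $\dim\mathcal M_\emptyset=1$, we reach $\mathbb K^s$ with $|S|\le s-1$. Choose derivatives in these variables such that
$$\Delta=\det\bigl(D^{\nu_1}P,\dots,D^{\nu_s}P\bigr)\ne0 .$$
The operators $D_i$ create no new exponents, so all exponents of $\Delta$ satisfy $0\le n\cdot\mathbf r\le sW$.

Let $i\in E\setminus S$. No derivative is taken in $z_i$, so each $D^{\nu_k}P_i$ vanishes on $\{z_i=1\}$. On that set, all columns of the determinant lie in the proper subspace $\{v\in V:v_i=0\}$. Thus $z_i-1$ divides $\Delta$. These factors are distinct primes, so their product over $E\setminus S$ divides $\Delta$.

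Define the width of a nonzero Laurent polynomial as the difference between its largest and smallest values of $n\cdot\mathbf r$. Widths add under multiplication, and $z_i-1$ has width $r_i$. Hence $R_s(E)\le\sum_{i\in E\setminus S}r_i\le sW$. ∎

**Lemma 2.** *Let $\mathbf F\in B_W^I$ be nonzero, with values in a subspace $U$. Suppose that $F_i(t)=0$ whenever $r_it+\varphi_i\in\mathbb Z$, for some $\varphi\in\mathbb R^I$. Then, for each $\varepsilon>0$, there is a $(W+2\varepsilon)$-admissible polynomial with coefficients in the complexification $U_{\mathbb C}$.*

*Proof.* Multiply $\mathbf F$ by a nonzero Schwartz function in $B_\varepsilon$ and by a complex exponential. We may then assume that $\hat{\mathbf F}$ is smooth and supported in $[0,W+\varepsilon]$, with $0$ as the left end of its support. Poisson summation gives
$$\sum_{k\in\mathbb Z}\hat F_i(\omega+kr_i)\,\mathrm e(-k\varphi_i)=0\qquad\text{for all }\omega\text{ and }i. \tag{8}$$

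Let $\Sigma=\{n\in\mathbb Z^I:0\le n\cdot\mathbf r\le W+2\varepsilon\}$. Call $u:\mathbb Z^I\to U_{\mathbb C}$ *balanced* if it is supported in $\Sigma$ and each $u_i$ sums to zero along every line parallel to the $i$-th axis. A nonzero balanced function of finite support is the coefficient sequence of the polynomial we seek. By (8), the functions
$$u_\sigma(n)=\hat{\mathbf F}(n\cdot\mathbf r-\sigma)\,\mathrm e(-n\cdot\varphi),\qquad0\le\sigma\le\varepsilon,$$
are balanced.

Let $Q_N=\{n:\max_{i<I}|n_i|\le N\}$. List the values of $n\cdot\mathbf r$, $n\in Q_N$, that lie in $(0,\varepsilon]$ as $\omega_1<\dots<\omega_p$, and put $\omega_0=0$. Since $r_1/r_I$ is irrational, every sufficiently long run of consecutive multiples of $r_1$ meets every interval of length $\varepsilon$ modulo $r_I$. Hence $p\ge cN^{I-1}$ for large $N$, with $c>0$.

Choose $\sigma_k\in(\omega_{k-1},\omega_k)$ with $\hat{\mathbf F}(\omega_k-\sigma_k)\ne0$. Then $u_{\sigma_k}$ is nonzero at the point corresponding to $\omega_k$, and zero at those corresponding to $\omega_1,\dots,\omega_{k-1}$. These $p$ functions are therefore linearly independent on $Q_N$.

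Put $D=\lceil(W+2\varepsilon)/r_1\rceil$. The layer $\Sigma\cap(Q_{N+D}\setminus Q_N)$ has $O(N^{I-2})$ points. For large $N$, some combination $u$ of the $u_{\sigma_k}$ thus vanishes on the layer but not on $Q_N$. The part of an axis-parallel line that lies in $\Sigma$ either misses $Q_N$ or is contained in $Q_{N+D}$. Hence $u\,\mathbf 1_{Q_N}$ is balanced. It is nonzero and has finite support. ∎

We need one estimate on phases. Suppose that $y_i$ has energy at most $\mathcal E_i$ on each interval of length $L$. By Cauchy–Schwarz, for $t\ge\tau$,
$$\Bigl|\int_\tau^ty_i\Bigr|\le\sqrt{\mathcal E_i(t-\tau)}+(t-\tau)\sqrt{\mathcal E_i/L}.$$
If $L\ge16\mathcal E_i/\beta_i^2$, and in particular for finite-energy inputs, this gives
$$\theta_i(t)-\theta_i(\tau)\ge r_i\bigl((t-\tau)/2-\mathcal E_i/\beta_i^2\bigr). \tag{9}$$
So all spike times exist, and a bound on a phase difference bounds the corresponding time difference. In particular, the interspike intervals are bounded.

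**Proof of Theorem 2.** The only property of the spike times that we use is $\theta_i(t^{(i)}_\ell)=\ell$. Let $U$ be the span of the values of $\mathbf g$.

*Step 1: spikes far from the origin.* Let $|\tau_k|\to\infty$, and pass to a subsequence along which $\theta_i(\tau_k)\to\varphi_i$ modulo $1$ for each $i$. The inputs have finite energy, so $\theta_i(\tau_k+t)-\theta_i(\tau_k)\to r_it$ locally uniformly. Together with (9), this shows that every $t$ with $r_it+\varphi_i\in\mathbb Z$ is a limit of translated spike times $t^{(i)}_{\ell_k}-\tau_k$.

*Step 2: integration constants.* Let $\mathbf G(t)=\int_0^t\mathbf g$, which takes values in $U$. Each $G_i$ has a single value $v_i$ at all spikes of machine $i$. The gaps between spikes are bounded, so $\mathbf G$ is bounded and lies in $B_W^I$.

Take a locally uniform limit $\mathbf G^*$ of translates $\mathbf G(\tau_k+\cdot)$ as in Step 1. Then $G_i^*(t)=v_i$ whenever $r_it+\varphi_i\in\mathbb Z$. By Kronecker's theorem, there are times $t$ at which all the numbers $r_it+\varphi_i$ are arbitrarily close to integers. Since $\mathbf G^*$ is Lipschitz and takes values in $U$, it follows that $\mathbf v\in U$.

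Thus $\mathbf F=\mathbf G-\mathbf v$ is nonzero and takes values in $U$, and $F_i$ vanishes at the spikes of machine $i$.

*Step 3: moving to infinity.* Fix $\varepsilon>0$. Let $\mathbf F_k(t)=c_k\sin^k(\pi\varepsilon t/k)\,\mathbf F(t)$, with $c_k$ chosen so that $\|\mathbf F_k\|_\infty=1$. This function lies in $B_{W+\varepsilon}^I$ and vanishes to order $k$ at $0$. Taylor's formula and Bernstein's inequality give
$$|\mathbf F_k(t)|\le\bigl(\pi(W+\varepsilon)|t|\bigr)^k/k! .$$
Any points $\tau_k$ with $|\mathbf F_k(\tau_k)|\ge1/2$ therefore satisfy $|\tau_k|\to\infty$. By Step 1, a subsequential limit of $\mathbf F_k(\tau_k+\cdot)$ satisfies the hypotheses of Lemma 2 with bandwidth $W+\varepsilon$.

Lemmas 1 and 2 now give a subspace $V\subset U_{\mathbb C}$ of dimension $s'\ge1$, supported on a set of coordinates $E'\subset E$, with $R_{s'}(E')\le s'(W+3\varepsilon)$. There are finitely many pairs $(E',s')$. Letting $\varepsilon\to0$, we find such a subspace with $R_{s'}(E')\le s'W$.

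*Step 4: induction on $s$.* If $E'=E$, then $R_s(E)\le R_{s'}(E')\le sW$. Otherwise, replace the components of $\mathbf g$ in $E'$ by zero. This projection annihilates $V$, so the values of the new function span a space of dimension $s''\le s-s'$. The new function satisfies the hypotheses of the theorem. By induction,
$$R_s(E)\le R_{s'}(E')+R_{s''}(E\setminus E')\le(s'+s'')W\le sW.\qquad∎$$

**Proof of Theorem 1.** Suppose first that every $J$ rows are independent. Taking $V=\mathbb R^J$ in (3) gives (4). Conversely, at most $J-s$ rows vanish on a subspace of dimension $s$. So $R_s(E(V))$ omits at most $J-1$ machines, and (4) implies (3).

In general, (3) forces $\mathbf A$ to be injective, because $E(\ker\mathbf A)$ is empty. It consists of finitely many strict inequalities, so it also holds for some $W'>W$.

*(a)* Let $\mathbf f\in B_{W'}^J$ be nonzero with $\mathcal S\mathbf f=0$, and let $V$ be the span of its values. Theorem 2, applied to $\mathbf g=\mathbf A\mathbf f$, contradicts (3) at $W'$. Thus $\mathcal S$ is injective on $B_{W'}^J$.

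*(b), $p=\infty$.* We prove (6) on $B_{W'}^J$. Suppose that it fails with $L=C=k$ for every large $k$. We obtain rates tending to $\mathbf r$, initial phases, inputs $\mathbf x_k$ satisfying (5), and functions $\mathbf f_k$ with $\|\mathbf f_k\|_\infty=1$ and $\|\mathcal S_k\mathbf f_k\|_{\ell^\infty}\to0$. Translate time so that $|\mathbf f_k(0)|\ge1/2$, and renumber the spikes so that all initial phases lie in $[0,1)$.

Along a subsequence, $\mathbf f_k$ converges locally uniformly to some $\mathbf f\ne0$. We may also assume that $\mathbf x_k$ converges weakly in $L^2$ on every bounded interval, to some $\mathbf x$ of total energy at most $\mathcal E$. The phases are equicontinuous, so along a further subsequence they converge locally uniformly to phases $\theta_i$ driven by $\mathbf x$. By (9), we may assume that each spike time converges as well.

The limiting times satisfy $\theta_i(t^{(i)}_\ell)=\ell$, and $\mathbf a_i\cdot\mathbf f$ integrates to zero between them. The proof of Theorem 2 applies to these times and gives the same contradiction as in (a).

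*(b), $p=2$.* Take a Schwartz function $\chi\in B_1$ with $\chi(0)=1$, and let $0<\lambda\le W'-W$. Applying the previous case to $t\mapsto\chi(\lambda(t-\tau))\mathbf f(t)$ gives
$$|\mathbf f(\tau)|^2\le C^2\sum_{i,\ell}\Bigl|\int_{t^{(i)}_\ell}^{t^{(i)}_{\ell+1}}\chi(\lambda(t-\tau))\,\mathbf a_i\cdot\mathbf f(t)\,dt\Bigr|^2 .$$
In each integral, write the window as $\chi(\lambda(t^{(i)}_\ell-\tau))$ plus a remainder. If $H$ bounds the interspike intervals, the remainder has squared $L^2(d\tau)$ norm at most $\lambda H^2\|\chi'\|_2^2$. Integrating in $\tau$ and using Cauchy–Schwarz,
$$\|\mathbf f\|_2^2\le2C^2\Bigl(\lambda^{-1}\|\chi\|_2^2\,\|\mathcal S\mathbf f\|_{\ell^2}^2+\lambda H^3\|\chi'\|_2^2\,\|\mathbf A\|^2\,\|\mathbf f\|_2^2\Bigr).$$
For small $\lambda$, the last term can be absorbed into the left side. ∎

**Proof of Theorem 3.** Put $\zeta_1=1$ and let $\zeta_2,\dots,\zeta_I$ be indeterminates. Consider the equations
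$$\sum_{k=0}^n\zeta_i^{-k}\,\mathbf a_i\cdot\mathbf c_k=0,\qquad i=1,\dots,I,$$
over $\mathbb C(\zeta)$, with unknown vectors $\mathbf c_k$ of length $J$. There are $(n+1)J>I$ unknowns. Clearing denominators gives a nonzero polynomial solution $\mathbf c_k(\zeta)$, which does not depend on the rates.

Let $\theta_i(t)=\theta_i(0)+r_it$ be the phases for zero input, and set
$$\zeta_i(t)=\mathrm e\bigl(\theta_i(t)-\theta_1(t)\bigr),\qquad\mathbf F(t)=\sum_{k=0}^n\mathbf c_k(\zeta(t))\,\mathrm e\bigl((k-n/2)\theta_1(t)\bigr).$$
When $\theta_i(t)\in\mathbb Z$ we have $\mathrm e(\theta_1(t))=\zeta_i(t)^{-1}$, and so $\mathbf a_i\cdot\mathbf F(t)=0$.

The frequencies of $\mathbf F$ are $(k-n/2)r_1+\sum_{i\ge2}\nu_i(r_i-r_1)$, where $\nu$ ranges over a fixed finite set. They are distinct by (A3), so $\mathbf F\ne0$. For rates close to $\rho$ they lie in $(-W/2,W/2)$.

Take the real or imaginary part of $\mathbf F$, whichever is nonzero. Multiply it by a nonzero real Schwartz function of small bandwidth that vanishes at $0$, and call the result $\mathbf G$. The input $\mathbf x=\varepsilon\mathbf G'$ is nonzero, has finite energy and lies in $B_W^J$. Its phases are $\theta_i+\varepsilon r_i\,\mathbf a_i\cdot\mathbf G/\beta_i$. For small $\varepsilon$ they are strictly increasing, and they reach each integer at the same time as $\theta_i$. ∎

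## Appendix B. Videos on the Plane: Proofs of Theorems 4 and 5

We use two published results on a nonzero real polynomial $P$ of degree at most $D\ge1$ in three variables.

- **Wongkew [24].** Consider the zeros of $P$ in a ball of radius $R$. Their $\rho$-neighborhood has volume at most $C_0\sum_{k=1}^3(D\rho)^kR^{3-k}$, where $C_0$ is absolute.
- **Brudnyi and Ganzburg [25].** If $Q$ is a cube and $X\subset Q$ has positive volume, then $\sup_Q|P|\le(12|Q|/|X|)^D\sup_X|P|$.

A *cell* is a closed cube of the grid $\eta\mathbb Z^3$. The first lemma shows that it suffices for the spikes to meet a fixed fraction of the cells.

**Lemma 3.** *For each $\alpha\in(0,1)$ there is $\eta_0(\alpha)>0$ such that the following holds for $\eta\le\eta_0$. Suppose that $Z\subset\mathbb R^3$ meets at least a fraction $\alpha$ of the cells in every cube that is made of cells and has side at least $R_0$. Then every bounded real $F$ with spectrum in $[-\frac12,\frac12]^3$ satisfies*
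$$\|F\|_\infty\le C(\alpha,R_0)\sup_Z|F| .$$

*Proof.* Normalize $\|F\|_\infty=1$ and put $\sigma=\sup_Z|F|$. Take a cube $Q$ made of cells, of side $2R$ with $R_0+1\le R\le R_0+2$, that contains a point where $|F|\ge3/4$. Let $D=\lceil2000R/\alpha\rceil$, and let $P$ be the Taylor polynomial of $F$ of order $D-1$ at the center of $Q$. By Bernstein's inequality, on $Q$,
$$|F-P|\le(3\pi R)^D/D!\le(\alpha/78)^D=:\xi .$$

A cell of $Q$ that meets $Z$ contains a point where $|P|\le\sigma+\xi$. So it either lies in $X=\{|P|\le2(\sigma+\xi)\}\cap Q$, or contains a zero of the nonzero polynomial $P^2-4(\sigma+\xi)^2$. By Wongkew's bound, cells of the second kind fill a fraction $O\bigl(\sum_{k=1}^3(\eta/\alpha)^k\bigr)$ of $Q$. This is at most $\alpha/2$ if $\eta_0$ is small.

Thus $|X|\ge\alpha|Q|/2$, and
$$\tfrac12\le\sup_Q|P|\le2(24/\alpha)^D(\sigma+\xi)\le2(24/\alpha)^D\sigma+\tfrac14 .$$
Hence $\sigma\ge(\alpha/24)^D/8$. ∎

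The second lemma shows that no video can keep mismatched pixels in step. A *bin* is a time interval $[a\eta,(a+1)\eta]$ with $a\in\mathbb Z$.

**Lemma 4.** *There are $\alpha=\alpha(q)\in(0,1)$ and $C_*=C_*(q,\gamma)$ with the following property. Let $\eta\le1/(4\pi)$, $r\le1$ and $n=\lceil1/((1-q)r\eta)\rceil$. Place $m\ge C_*n$ pixels in $[0,\eta]^2$, with independent rates uniform on $[r,(1+\gamma)r]$.*

*Then, with probability at least $1-e^{-m}$, the following holds for all $y\in\mathcal V_q$ and all initial phases. In every run of at least $N_0(n,q,\gamma)$ consecutive bins, at least a fraction $\alpha$ of the bins contain a spike.*

*Proof.* Group the bins into *windows* $[wn\eta,(w+1)n\eta]$, $w\in\mathbb Z$. We have
$$1\le(1-q)r\eta n\le2, \tag{10}$$
so every pixel fires in every window. Call a window *sparse* if at most $\varepsilon n$ of its bins contain a spike, where $\varepsilon=\varepsilon(q)$ is chosen below. Set
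$$K=\lceil\log n\rceil,\qquad\Lambda=\Bigl\lceil\frac{2n}{\gamma(1-q)}\Bigr\rceil,\qquad T_k=\Lambda^kn\eta .$$
The *test windows* are those starting at $T_1,\dots,T_{2K}$. We show that, with the stated probability, no video and no initial phases make $K$ test windows sparse. Constants in $O(\cdot)$ depend only on $q$ and $\gamma$.

*Step 1: reduction to finitely many videos.* Let $\Phi(d,t)=\int_0^t(1+y(d,u)/\beta)\,du$, so that $\theta_d(t)=\theta_d(0)+r_d\Phi(d,t)$. Expand
$$\Phi(d,t)=\sum_{\nu\in\mathbb N_0^2}c_\nu(t)\,(d/\eta)^\nu .$$
Then $c_\nu(0)=0$, and Bernstein's inequality gives $|c_\nu'|\le2\cdot4^{-|\nu|}$.

In each test window, record $c_\nu$ at the start and then after every $2^{|\nu|}$ bins. Round each value to the nearest multiple of $u_\nu=\eta2^{-|\nu|}$. Between consecutive records $c_\nu$ moves by at most $2u_\nu$. So each record after the first has at most $7$ possible values, given the previous one. There are at most $n\sum_\nu2^{-|\nu|}=4n$ such records per window.

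For the first records, $|c_\nu(T_k)|/u_\nu\le2^{1-|\nu|}n\Lambda^{2K}$, and $\log(n\Lambda^{2K})=O(\log^2n)$. They are therefore zero outside a fixed set of $O(\log^4n)$ indices, and each has $e^{O(\log^2n)}$ possible values.

Since $\log^6n=O(n)$, the records divide $\mathcal V_q$ into $e^{O(nK)}$ classes. Two functions $\Phi$ in the same class differ by at most $\sum_\nu5u_\nu=20\eta$ at all pixels, throughout the test windows. Fix one representative of each class. These choices do not involve the rates.

*Step 2: one pixel.* Fix a representative $\Phi$ and a set $\mathcal K$ of $K$ test windows. For each $k\in\mathcal K$, fix a set $O_k$ of at most $\varepsilon n$ bins of that window.

Consider the event that pixel $d$ fires in $O_k$ for every $k\in\mathcal K$, for some initial phase and some video in the class. It depends only on $r_d$. On this event, round the initial phase modulo $1$ to a multiple $\varphi$ of $1/n$. For each $k\in\mathcal K$, some bin of $O_k$ has a left endpoint $\tau$ with
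$$\operatorname{dist}\bigl(\varphi+r_d\Phi(d,\tau),\mathbb Z\bigr)\le1/n+44r\eta\le C_1/n, \tag{11}$$
where $C_1=1+88/(1-q)$ by (10).

Fix $\varphi$. Divide $[r,(1+\gamma)r]$ into $n$ equal intervals, and condition on $r_d$ lying in one of them, $H$. Put $\lambda_k=\Phi(d,T_k)$. For $\tau$ in window $k$, the quantity $r_d(\Phi(d,\tau)-\lambda_k)$ varies by at most $2r\eta\le C_1/n$ as $r_d$ ranges over $H$. So (11) forces $r_d\lambda_k$ modulo $1$ into a fixed set $U_k$. This set consists of at most $C_2\varepsilon n$ of the arcs $[a/n,(a+1)/n]$, where $C_2=4C_1+2$.

Since $(1-q)T_k\le\lambda_k\le2T_k$, the choice of $\Lambda$ gives $|H|\ge1/\lambda_1$ and $\lambda_{k+1}\ge n\lambda_k$. An interval $H'$ of length at least $1/\lambda_k$ meets at most $3\lambda_k|H'|$ periods of the map $\rho\mapsto\rho\lambda_k\bmod1$. The points of $H'$ sent into $U_k$ are thus covered by intervals of length $1/(n\lambda_k)\ge1/\lambda_{k+1}$, whose total length is at most $3C_2\varepsilon|H'|$.

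Apply this successively to the elements of $\mathcal K$, in increasing order, starting from $H$. The conditional probability is at most $(3C_2\varepsilon)^K$. Choose $\varepsilon=1/(3e^2C_2)$ and sum over the $n$ values of $\varphi$. The event has probability at most $ne^{-2K}\le e^{-K}$.

*Step 3: all pixels.* If $K$ test windows are sparse, the event of Step 2 occurs for all $m$ pixels, with a common class, a common $\mathcal K$ and common sets $O_k$. By independence and a union bound, this has probability at most
$$e^{O(nK)}\cdot4^K\cdot2^{nK}\cdot e^{-Km}.$$
For large $C_*$ this is at most $e^{-Km/2}\le e^{-m}$, since $n\ge12$.

*Step 4: all times.* Fix rates outside this exceptional event. The class $\mathcal V_q$ is invariant under time shifts, and the initial phases were arbitrary. So, for every integer $w$, fewer than $K$ of the windows numbered $w+\Lambda,\dots,w+\Lambda^{2K}$ are sparse.

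Consider $N$ consecutive windows. Each sparse one occurs in $2K$ of these lists, and at most $N+\Lambda^{2K}$ values of $w$ are involved. Hence at most $(N+\Lambda^{2K})/2$ of the windows are sparse. For $N\ge2\Lambda^{2K}$, at least a quarter are not sparse. Complete windows cover at least half of any long run of bins, so $\alpha=\varepsilon/8$ works. ∎

Both remaining proofs use the following comparison. For $y,\tilde y\in\mathcal V_q$, let $F(d,t)=\beta^{-1}\int_0^t(\tilde y-y)(d,u)\,du$. At each pixel, $r_dF(d,t_\ell)=\tilde\theta_d(t_\ell)-\tilde\theta_d(\tilde t_\ell)$. Therefore
$$(1-q)\,|t_\ell-\tilde t_\ell|\le|F(d,t_\ell)|\le2\,|t_\ell-\tilde t_\ell| . \tag{12}$$
Write $Z(y)=\{(d,t^{(d)}_\ell)\}$ for the set of spikes of $y$ in space-time.

**Proof of Theorem 4.** Take $\alpha$ from Lemma 4, and let $\eta_1=\min(\eta_0(\alpha),1/(4\pi))$. Since $M\ge C$, a large $C$ ensures that $h\le\eta_1/2$. Choose a multiple $\eta$ of $h$ in $[\eta_1/2,\eta_1]$, and use blocks of side $\eta$. Then $m=\eta^2M$, and (10) gives
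$$m/n\ge(1-q)\eta^3Mr/2\ge C_*$$
if $C$ is large enough in terms of $q$ and $\gamma$.

Assume that the event of Lemma 4 holds. Every block has the same rates and sees a translate of the video, so the conclusion of that lemma holds for all blocks at once. Thus $Z(y)$ satisfies the hypothesis of Lemma 3, with $R_0$ independent of $y$ and of the initial phases.

Suppose that the spike times of $y$ and $\tilde y$ differ by at most $\sigma<\infty$. By (12), $|F|\le2\sigma$ on $Z(y)$. The interspike intervals and $\partial_tF$ are bounded, so $F$ is bounded on $h\mathbb Z^2\times\mathbb R$. For each $t$, the function $F(\cdot,t)$ is bounded and bandlimited, and Bernstein's inequality gives
$$(1-\pi h)\,\|F(\cdot,t)\|_\infty\le\sup_{d\in h\mathbb Z^2}|F(d,t)| .$$
Hence $F$ is bounded on $\mathbb R^3$. It has exponential type at most $\pi$ in each variable, so its spectrum lies in $[-\frac12,\frac12]^3$. Lemma 3 now gives
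$$\|y-\tilde y\|_\infty\le\pi\beta\|F\|_\infty\le2\pi\,C(\alpha,R_0)\,\beta\sigma.\qquad∎$$

**Proof of Theorem 5.** Let $y\in\mathcal V_q$ have $\|y\|_\infty<q\beta$. Let $F$ be bounded and real, with spectrum in $[-\frac12,\frac12]^3$ and $F(d,0)=0$. Then $\tilde y=y+\varepsilon\beta\,\partial_tF$ lies in $\mathcal V_q$ for small $\varepsilon$. If $\Gamma$ is finite, (12) gives
$$(1-q)\,\|\partial_tF\|_\infty\le\Gamma\sup_{Z(y)}|F| . \tag{13}$$

Fix a real Schwartz function $\chi(d)$ with spectrum in $[-\frac12,\frac12]^2$ and $|\chi|\le\chi(0)=1$. Any real values on the finitely many pixels with $|d|\le R$ can be interpolated by a bounded function $g$ with spectrum in the same square. For example, take a polynomial times a wide dilate of $\chi$. For fixed $R$, we choose $g$ linearly in the values.

*(a)* Choose $q'\in(0,q)$ with $\rho=(1-q')r<1$. Choose $g$ with $rg(d)=-\theta_d(0)$ for $|d|\le R$, and a Schwartz function $\psi\in B_1$ with $\int_0^\infty\psi=1$. For small $\lambda>0$, the video
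$$y(d,t)=\beta\bigl(-q'+\lambda\,g(d)\,\psi(\lambda t)\bigr)$$
lies in $\mathcal V_q$ and has $\|y\|_\infty<q\beta$. For $|d|\le R$, its phases satisfy $\theta_d(t)-\rho t\to0$ as $t\to+\infty$. So $\sin(\pi\rho t)$ tends to zero along the late spikes of these pixels.

Take a Schwartz function $\chi_1\in B_{1-\rho}$ with $|\chi_1|\le\chi_1(0)=1$. For $\tau\in\mathbb Z/\rho$, put
$$F(d,t)=\chi(d)\,\chi_1(t-\tau)\sin(\pi\rho t).$$
Then $|\partial_tF(0,\tau)|=\pi\rho$, while
$$\limsup_{\tau\to+\infty}\ \sup_{Z(y)}|F|\le\sup_{|d|>R}|\chi(d)| .$$
The right side tends to zero as $R\to\infty$. This contradicts (13) for any finite $\Gamma$.

*(b)* Put $H=1/(8r)$ and $p=\lfloor H\rfloor$. Choose $R$ so that $|\chi(d)|\le\pi^{-p}$ for $|d|>R$. Given $\tau>0$, choose $g$ so that, at each pixel with $|d|\le R$,
$$|g(d)|\le1/r\qquad\text{and}\qquad\theta_d(0)+r_d\tau+r_dg(d)\in\mathbb Z .$$
The norm $\|g\|_\infty$ is bounded independently of $\tau$. So, for large $\tau$, the static video $y=\beta g(d)/\tau$ has $\|y\|_\infty<q\beta$.

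All pixels with $|d|\le R$ fire at time $\tau$. Their phases have slope at most $4r$, so they are silent on $(\tau,\tau+2H)$. Let
$$b(t)=\Bigl(\frac{\sin(\pi t/p)}{\pi t/p}\Bigr)^p,\qquad F(d,t)=\chi(d)\bigl(b(t-\tau-H)-b(-\tau-H)\bigr).$$
We have $b\in B_1$, $|b|\le b(0)=1$, and $|b(t)|\le\pi^{-p}$ for $|t|\ge H$. Therefore $\sup_{Z(y)}|F|\le2\pi^{-p}$ and $\|\partial_tF\|_\infty\ge1/(2H)=4r$. Substituting in (13) gives $\Gamma\ge2(1-q)r\pi^p$. ∎
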